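\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\oR}{\overline{\mathbb{R}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ph}{\varphi}
\newcommand{\ox}{\bar x}
\newcommand{\ow}{\bar w}
\newcommand{\ov}{\bar v}
\newcommand{\oz}{\bar z}
\newcommand{\olm}{\bar\lambda}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{An Elementary Proof of the Second-Order Characterization of Full Stability in Piecewise Linear Composite Optimization}
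\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Mordukhovich and Sarabi: in composite optimization with a convex piecewise linear outer function, a nondegenerate stationary point is a fully stable local minimizer exactly when the strong second-order sufficient condition holds. A change of variables turns all nearby problems into smooth problems over one fixed convex cone, on which this condition gives strong convexity. The converse follows from an estimate for the optimal value function. The proof uses neither second-order generalized differentiation nor any general stability criterion.
\end{abstract}

\noindent{\bf Keywords} composite optimization $\cdot$ piecewise linear functions $\cdot$ nondegeneracy $\cdot$ critical cone $\cdot$ full and tilt stability

\smallskip
\noindent{\bf Mathematics Subject Classification} 49J52 $\cdot$ 90C30 $\cdot$ 90C31

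\section{Introduction}

This paper deals with {\em full stability} of local minimizers, in the sense of Levy, Poliquin and Rockafellar \cite{lpr}, for composite problems with a {\em convex piecewise linear} (CPWL) outer function. Such problems include nonlinear programs, programs with polyhedral constraints, and constrained minimax problems. Mordukhovich and Sarabi \cite[Theorem~4.1]{ms} proved that, under {\em partial nondegeneracy} (ND), full stability is equivalent to a composite version of Robinson's {\em strong second-order sufficient condition} (SSOSC) \cite{rob80}. Our aim is to prove their theorem, with the same hypotheses and conclusion, directly from the definitions.

The original proof rests on several substantial results. It starts from the characterization of full stability in \cite[Theorem~5.1]{mrs}, which depends on the coderivative criterion of \cite{lpr}. It then applies the second-order chain rules of \cite{mr,mnn}, the calculation of second-order subdifferentials of CPWL functions from \cite{ms15}, and the positive semidefiniteness of coderivatives of maximal monotone mappings from \cite{pr}.

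Other approaches place the theorem in a wider theory. Full stability is related to strong regularity of the Karush--Kuhn--Tucker (KKT) system in \cite{mnr,ms17}. Benko and Rockafellar \cite{br24,br26} study it through strict graphical derivatives and the strong variational sufficiency of \cite{r23}. Mordukhovich, Tang and Wang \cite{mtw} employ parabolic regularity and coderivatives, while Gfrerer and Outrata \cite{go} employ subspace containing derivatives and quadratic bundles. Most of these works reach well beyond CPWL functions. To recover the theorem from them, however, one needs a general stability criterion together with the calculation of a generalized second derivative.

The proof given here needs neither. Its main point is that, after a change of variables, the nonsmooth term becomes an {\em exact penalty for the critical cone}, and this cone does not depend on the parameters. The SSOSC makes the remaining smooth function strongly convex on the cone near the origin. Existence, uniqueness, and Lipschitz continuity of minimizers then follow together, with no use of multipliers for the perturbed problems. For the converse we show that stability forces a strong convexity inequality for the Lagrangian between points where it touches the objective function. Beyond elementary calculus and convexity, we use only the inverse function theorem and two textbook facts on polyhedra.

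Several ingredients have known origins. Straightening a nondegenerate constraint system by a parameter-dependent diffeomorphism is due to Robinson \cite{rob84,rob87,rob03}, whose work is the closest to our sufficiency argument. In \cite{rob03} he obtains in this way a variational inequality over the tangent cone, whose stability is governed by its linearization. Our passage to the critical cone is a counterpart for minimizers of the polyhedral reduction lemma \cite[Lemma~2E.4]{dr}; see also the identifiable sets of \cite{dl14}. We carry it out by Hoffman's error bound \cite{h} and Clarke's exact penalty argument \cite[Proposition~2.4.3]{c}. The necessity argument combines Minty's parameterization, in the spirit of Poliquin and Rockafellar \cite{pr}, with the passage from tilt stability to uniform quadratic growth found by Drusvyatskiy and Lewis \cite{dl13}. We prove each of these steps in the form required. The contribution of the paper is the short route to the theorem that they provide together.

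Section~2 fixes the setting. Section~3 constructs the change of variables, and Section~4 proves the theorem. Section~5, which is not needed for that proof, gives a direct argument for the other equivalence in \cite{ms}, between ND and the second-order qualification condition (SOQC).

All norms are Euclidean, $A^*$ is the transpose of a matrix $A$, and $\oR:=\R\cup\{\infty\}$. A {\em ball} is always closed, centered at the origin, and of positive radius.

\section{Definitions and Preliminary Facts}

A CPWL function $\theta\colon\R^m\to\oR$ has the form
\[
\theta(z)=\begin{cases}
\max_{i\in T_1}\{\la a_i,z\ra-\alpha_i\}&\text{if }\la d_t,z\ra\le\beta_t\text{ for all }t\in T_2,\\
\infty&\text{otherwise},
\end{cases}
\]
with finite index sets $T_1\ne\emptyset$ and $T_2$. For $z\in\dom\theta$, let $K(z)\subset T_1$ consist of the indices attaining the maximum, and let $I(z)\subset T_2$ consist of those with $\la d_t,z\ra=\beta_t$. The two facts on polyhedra that we need are the subdifferential formula of convex analysis
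\begin{equation}\label{sub}
\partial\theta(z)=\conv\{a_i: i\in K(z)\}+\cone\{d_t: t\in I(z)\}
\end{equation}
and the Minkowski--Weyl theorem, by which every polyhedral convex cone is finitely generated; see \cite{rw}.

Let $\ph_0\colon\R^n\times\R^d\to\R$ and $\Phi\colon\R^n\times\R^d\to\R^m$ be ${\cal C}^2$-smooth around $(\ox,\ow)$, with $\oz:=\Phi(\ox,\ow)\in\dom\theta$. We study the problems
\[
{\cal P}(w,v):\quad\text{minimize }\ph(x,w)-\la v,x\ra\text{ over }x\in\R^n,\qquad\ph(x,w):=\ph_0(x,w)+\theta(\Phi(x,w)).
\]
For $\gamma>0$ put
\[
m_\gamma(w,v):=\inf_{\|x-\ox\|\le\gamma}\{\ph(x,w)-\la v,x\ra\},\qquad
M_\gamma(w,v):=\argmin_{\|x-\ox\|\le\gamma}\{\ph(x,w)-\la v,x\ra\},
\]
where the argmin is empty if the infimum is $\infty$. The point $\ox$ is a {\em fully stable} local minimizer of ${\cal P}(\ow,\ov)$ if, for some $\gamma>0$, the mapping $M_\gamma$ is single-valued near $(\ow,\ov)$ with $M_\gamma(\ow,\ov)=\{\ox\}$, and both $M_\gamma$ and $m_\gamma$ are Lipschitz continuous there.

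For a function $\psi\colon\R^n\to\oR$ without parameters, define $m_\gamma(v)$ and $M_\gamma(v)$ in the same way. Then $\ox$ is a {\em tilt-stable} local minimizer of $\psi$ \cite{pr} if some $M_\gamma$ is single-valued and Lipschitz continuous near $v=0$ with $M_\gamma(0)=\{\ox\}$.

Consider the Lagrangian $L(x,w,\lambda):=\ph_0(x,w)+\la\lambda,\Phi(x,w)\ra$. As in \cite{ms}, the point $\ox$ is assumed to be stationary, which means that some multiplier $\olm$ satisfies
\begin{equation}\label{kkt}
\ov=\nabla_xL(\ox,\ow,\olm),\qquad\olm\in\partial\theta(\oz).
\end{equation}
We abbreviate
\[
A:=\nabla_x\Phi(\ox,\ow),\qquad H:=\nabla^2_{xx}L(\ox,\ow,\olm),\qquad K:=K(\oz),\qquad I:=I(\oz).
\]
Let $S(\oz)$ be the subspace parallel to the affine hull of $\partial\theta(\oz)$. Condition ND reads
\begin{equation}\label{nd}
A\R^n+Z=\R^m,\quad\text{where }Z:=S(\oz)^\perp.
\end{equation}
In \cite{ms} the subspace $Z$ is written as the kernel of a matrix $B$ whose rows form an orthonormal basis of $S(\oz)$. Taking orthogonal complements turns \eqref{nd} into $S(\oz)\cap\ker A^*=\{0\}$. The difference of two multipliers lies in this intersection, so $\olm$ is unique under ND.

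To state the second-order condition, use \eqref{sub} to write
\begin{equation}\label{mult}
\olm=\sum_{i\in K}\eta_ia_i+\sum_{t\in I}\mu_td_t,\qquad\eta_i,\mu_t\ge0,\qquad\sum_{i\in K}\eta_i=1.
\end{equation}
Put $J_1:=\{i\in K:\eta_i>0\}\ne\emptyset$ and $J_2:=\{t\in I:\mu_t>0\}$. Let $\cG$ be the cone of all $z\in\R^m$ such that
\begin{equation}\label{G}
\la a_i-a_j,z\ra\le0\;\;(i\in K,\ j\in J_1),\qquad\la d_t,z\ra\le0\;\;(t\in I),\qquad\la d_t,z\ra=0\;\;(t\in J_2).
\end{equation}
This is the cone $\cG_{\{J_1,K\},\{J_2,I\}}$ of \cite{ms}. It determines two index sets and a subspace:
\begin{align*}
\Gamma(J_1)&:=\{i\in K:\la a_i-a_j,z\ra=0\text{ for all }j\in J_1,\ z\in\cG\}\supset J_1,\\
\Gamma(J_2)&:=\{t\in I:\la d_t,z\ra=0\text{ for all }z\in\cG\}\supset J_2,\\
E&:=\{z\in\R^m:\la a_i-a_j,z\ra=0\text{ for }i,j\in\Gamma(J_1),\ \la d_t,z\ra=0\text{ for }t\in\Gamma(J_2)\}.
\end{align*}

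\begin{definition}{\bf(composite SSOSC \cite[Definition~4.1]{ms}).}
The composite SSOSC holds if $\la u,Hu\ra>0$ for every nonzero vector $u$ in the subspace $\cS:=\{u\in\R^n:Au\in E\}$.
\end{definition}

None of these properties is affected if we translate $x$, $w$, and $z$, subtract a constant from $\theta$, and absorb $-\la\ov,x\ra$ into $\ph_0$. In the lemmas and proofs below we therefore assume that
\[
\ox=\ov=0,\qquad\ow=0,\qquad\oz=0,\qquad\theta(0)=0.
\]
The function $f(x,w):=L(x,w,\olm)$ then satisfies $\nabla_xf(0,0)=0$ and $\nabla^2_{xx}f(0,0)=H$.

\section{Nondegeneracy and Reduction to the Critical Cone}

The goal of this section is to write $\ph$ as the smooth function $f$ plus a penalty that, in suitable coordinates, is convex and independent of $w$. We begin with the outer function. Define
\[
\sigma(z):=\begin{cases}
\max_{i\in K}\la a_i-\olm,z\ra&\text{if }\la d_t,z\ra\le0\text{ for all }t\in I,\\
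\infty&\text{otherwise}.
\end{cases}
\]

\begin{lemma}{\bf(local form of CPWL functions).}\label{outer}
For any $\olm\in\partial\theta(0)$ we have:

{\bf(i)} $\theta(z)=\la\olm,z\ra+\sigma(z)$ for $z$ near $0$, and $\sigma(z+z')=\sigma(z)$ for all $z\in\R^m$ and $z'\in Z$.

{\bf(ii)} $\sigma\ge0$, and $\sigma(z)=0$ if and only if $z\in\cG$.

{\bf(iii)} $E=\cG-\cG$.
\end{lemma}

\begin{proof}
The first formula in (i) holds because indices inactive at $0$ stay inactive nearby. By \eqref{sub}, the vectors $a_i$ for $i\in K$ and $\olm+d_t$ for $t\in I$ belong to $\partial\theta(0)$. Hence $a_i-\olm$ and $d_t$ are orthogonal to $Z$, which gives the second formula.

For $z\in\dom\sigma$, representation \eqref{mult} yields
\[
\sigma(z)=\sum_{j\in J_1}\eta_j\max_{i\in K}\la a_i-a_j,z\ra+\sum_{t\in J_2}\mu_t\la-d_t,z\ra.
\]
All the terms are nonnegative, and they all vanish exactly when \eqref{G} holds. This proves (ii).

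The definitions give $\cG\subset E$, and so $\cG-\cG\subset E$. For the opposite inclusion, note that on $\cG$ the value $\la a_j,z\ra$ is the same for all $j\in J_1$. Thus each inequality in \eqref{G} with $i\notin\Gamma(J_1)$ or $t\notin\Gamma(J_2)$ is strict at some point of $\cG$. The sum $z^0\in\cG$ of these points makes all of them strict; take $z^0=0$ if there are none. The other relations in \eqref{G} hold as equalities on $E$. Hence every $z\in E$ satisfies $z+\tau z^0\in\cG$ for large $\tau>0$, and so $z\in\cG-\cG$.
\end{proof}

Now define the penalty $h$ and the {\em critical cone} $C$ by
\[
h(y):=\sigma(Ay)\ge0,\qquad C:=\{y\in\R^n:h(y)=0\}=\{y\in\R^n:Ay\in\cG\}.
\]
The cone $C$ is closed and convex.

\begin{lemma}{\bf(reduction under ND).}\label{red}
If ND holds, then:

{\bf(i)} $\cS=C-C$.

{\bf(ii)} There is $c>0$ such that $h(y)\ge c\dist(y;C)$ for all $y\in\R^n$.

{\bf(iii)} There are mutually inverse ${\cal C}^2$-diffeomorphisms $(x,w)\mapsto(Y(x,w),w)$ and $(y,w)\mapsto(X(y,w),w)$ between neighborhoods of the origin such that $X(0,0)=0$, the matrix $\nabla_yX(0,0)$ is the identity, and
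\begin{equation}\label{normal}
\ph(x,w)=f(x,w)+h(Y(x,w)).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{nd} there is a linear mapping $R\colon\R^m\to\R^n$ with
\begin{equation}\label{R}
ARz-z\in Z\quad\text{for all }z\in\R^m.
\end{equation}
Lemma~\ref{outer} gives $C-C\subset\cS$ and $\cG+Z=\cG$. If $u\in\cS$, write $Au=z_2-z_1$ with $z_1,z_2\in\cG$. Then $ARz_1\in z_1+Z$ and $A(u+Rz_1)\in z_2+Z$. Thus $Rz_1$ and $u+Rz_1$ both belong to $C$, which proves (i).

The epigraph of $h$ is a polyhedral convex cone, so it has finitely many generators $(y_k,\rho_k)$. Here $\rho_k\ge0$, and $\rho_k=0$ implies $y_k\in C$. For small $c>0$ all the generators therefore lie in the epigraph of $c\dist(\cdot\,;C)$. This epigraph is also a convex cone, and (ii) follows.

To prove (iii), set
\[
Y(x,w):=x+R\big(\Phi(x,w)-Ax\big).
\]
Then $Y(0,0)=0$ and $\nabla_xY(0,0)$ is the identity, so the inverse function theorem provides $X$. Applying \eqref{R} to $z=\Phi(x,w)-Ax$ gives $AY(x,w)-\Phi(x,w)\in Z$. By Lemma~\ref{outer}(i) we have $\theta(\Phi)=\la\olm,\Phi\ra+\sigma(AY)$ near the origin, which is \eqref{normal}.
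\end{proof}

\section{Full Stability and the Composite SSOSC}

By \eqref{normal}, the smooth function $f$ lies below $\ph$ and touches it wherever $Y(x,w)\in C$. The next lemma, needed only for necessity, describes what tilt stability implies at such contact points.

\begin{lemma}{\bf(quadratic growth at contact points).}\label{growth}
Let $0$ be a tilt-stable local minimizer of $\psi\colon\R^n\to\oR$, and let $\ell>0$ be a Lipschitz constant of the corresponding mapping $M_\gamma$ near $0$. Suppose that, near $0$, a function $\xi$ is ${\cal C}^2$-smooth and $\xi\le\psi$, and that $\nabla\xi(0)=0$. Then
\begin{equation}\label{qg}
\psi(x')\ge\xi(x)+\la\nabla\xi(x),x'-x\ra+\frac1{2\ell}\|x'-x\|^2
\end{equation}
for all $x,x'$ near $0$ with $\psi(x)=\xi(x)$.
\end{lemma}

\begin{proof}
Choose $r>0$ and a ball $U$ of radius at most $\gamma$ on which $\xi\le\psi$ and $\|\nabla^2\xi\|\le r$. Choose a ball $V$ on which $M_\gamma$ is single-valued and $\ell$-Lipschitz with values in $U$. Testing each of two tilted problems at the minimizer of the other gives
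\[
-\la v'-v,M_\gamma(v')\ra\le m_\gamma(v')-m_\gamma(v)\le-\la v'-v,M_\gamma(v)\ra,\qquad v,v'\in V.
\]
Thus $m_\gamma$ is continuous on $V$ with $m_\gamma\le m_\gamma(0)$, and $\nabla m_\gamma=-M_\gamma$ in the interior of $V$. Integration along a segment yields
\begin{equation}\label{descent}
m_\gamma(v')\ge m_\gamma(v)-\la v'-v,M_\gamma(v)\ra-\frac\ell2\|v'-v\|^2,\qquad v,v'\in V.
\end{equation}

Take $x\in U$ near $0$ with $\psi(x)=\xi(x)$, and put $v:=\nabla\xi(x)$. We claim that $M_\gamma(v)=x$. Let $q:=v+rx$, and let $\hat v$ minimize $\frac12\|\cdot-\,q\|^2-rm_\gamma(\cdot)$ over $V$. Comparison with the point $0$ gives $\|\hat v-q\|\le\|q\|$, so $\hat v$ is interior to $V$ when $x$ is small. The gradient therefore vanishes at $\hat v$, which means that $\hat v-v=r(x-\hat x)$ for $\hat x:=M_\gamma(\hat v)$. The optimality of $\hat x$, the bound $\psi(\hat x)\ge\xi(\hat x)$, and Taylor's formula now give
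\[
\psi(x)\ge\psi(\hat x)+\la\hat v,x-\hat x\ra
\ge\xi(x)+\la\hat v-v,x-\hat x\ra-\frac r2\|x-\hat x\|^2
=\psi(x)+\frac r2\|x-\hat x\|^2.
\]
Hence $\hat x=x$ and $\hat v=v$, as claimed. In particular, $m_\gamma(v)=\xi(x)-\la v,x\ra$.

For $x$ and $x'$ near $0$, the vector $v':=v+(x'-x)/\ell$ lies in $V$. By \eqref{descent},
\[
\psi(x')\ge m_\gamma(v')+\la v',x'\ra\ge\xi(x)+\la v',x'-x\ra-\frac\ell2\|v'-v\|^2,
\]
and the last expression equals the right-hand side of \eqref{qg}.
\end{proof}

We can now prove the main result. The equivalence of (i) and (iii) is \cite[Theorem~4.1]{ms}.

\begin{theorem}{\bf(characterization of full stability).}\label{main}
Let $\theta$ be CPWL, and let $\ph_0$ and $\Phi$ be ${\cal C}^2$-smooth around $(\ox,\ow)$ with $\Phi(\ox,\ow)\in\dom\theta$. Assume that ND holds and that $\olm$ satisfies \eqref{kkt}. Then the following are equivalent:

{\bf(i)} $\ox$ is a fully stable local minimizer of ${\cal P}(\ow,\ov)$.

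{\bf(ii)} $\ox$ is a tilt-stable local minimizer of $\ph(\cdot,\ow)-\la\ov,\cdot\ra$.

{\bf(iii)} The composite SSOSC holds.
\end{theorem}

\begin{proof}
Implication (i)$\Rightarrow$(ii) follows by fixing $w=0$.

\smallskip
To prove (ii)$\Rightarrow$(iii), apply Lemma~\ref{growth} to $\psi:=\ph(\cdot,0)$ and $\xi:=f(\cdot,0)$. By Lemma~\ref{red}(i), any $u\in\cS$ can be written as $u=u_2-u_1$ with $u_1,u_2\in C$. For small $\tau>0$, the points
\[
x_k:=X(\tau u_k,0)=\tau u_k+o(\tau),\qquad k=1,2,
\]
satisfy $\psi(x_k)=\xi(x_k)$ by \eqref{normal}. Thus \eqref{qg} gives
\[
\xi(x_2)-\xi(x_1)-\la\nabla\xi(x_1),x_2-x_1\ra\ge\frac1{2\ell}\|x_2-x_1\|^2.
\]
Dividing by $\tau^2/2$ and letting $\tau\downarrow0$, we obtain $\la u,Hu\ra\ge\|u\|^2/\ell$.

\smallskip
To prove (iii)$\Rightarrow$(i), put $p:=(w,v)$. By \eqref{normal}, the objective function of ${\cal P}(w,v)$ in the variable $y=Y(x,w)$ is $g(y,p)+h(y)$, where
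\[
g(y,p):=f(X(y,w),w)-\la v,X(y,w)\ra
\]
is ${\cal C}^2$-smooth. Since $\nabla_xf(0,0)=0$ and $\nabla_yX(0,0)$ is the identity, we have $\nabla_yg(0,0)=0$ and $\nabla^2_{yy}g(0,0)=H$. Take $c$ from Lemma~\ref{red}(ii). By the SSOSC and continuity, there are $\kappa,b>0$ and balls $U,P$ such that on $U\times P$
\begin{equation}\label{bounds}
\|\nabla_yg\|\le\frac c2,\qquad\|\nabla^2_{yp}g\|\le b,\qquad\la u,\nabla^2_{yy}g\,u\ra\ge\kappa\|u\|^2\quad\text{for all }u\in\cS.
\end{equation}

Let $p\in P$ and $y\in U$, and let $y'$ be the projection of $y$ onto $C$. Then $\|y'\|\le\|y\|$, so $y'\in C\cap U$. Lemma~\ref{red}(ii) and the first bound in \eqref{bounds} give
\[
g(y,p)+h(y)\ge g(y',p)+\frac c2\|y-y'\|.
\]
Since $h=0$ on $C$, minimizing $g(\cdot,p)+h$ over $U$ is the same as minimizing $g(\cdot,p)$ over the fixed compact convex set $C\cap U$. On this set $g(\cdot,p)$ is strongly convex, by \eqref{bounds} and $C-C=\cS$. Hence there is a unique minimizer $y(p)$, and $y(0)=0$ because $\nabla_yg(0,0)=0$.

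For $p_1,p_2\in P$, the points $y_k:=y(p_k)$ satisfy $\la\nabla_yg(y_k,p_k),y-y_k\ra\ge0$ for all $y\in C\cap U$. Therefore
\begin{align*}
\kappa\|y_2-y_1\|^2&\le\la\nabla_yg(y_2,p_1)-\nabla_yg(y_1,p_1),y_2-y_1\ra\\
&\le\la\nabla_yg(y_2,p_1)-\nabla_yg(y_2,p_2),y_2-y_1\ra\le b\,\|p_2-p_1\|\,\|y_2-y_1\|,
\end{align*}
so $y(\cdot)$ is Lipschitz continuous.

It remains to return to the variable $x$. Fix $\gamma>0$ so small that Lemma~\ref{red}(iii) applies and $Y(x,w)\in U$ whenever $\|x\|\le\gamma$ and $\|w\|\le\gamma$. The mapping $x(p):=X(y(p),w)$ is Lipschitz continuous with $x(0)=0$, so $\|x(p)\|\le\gamma$ for $p$ near $0$. Any other $x$ with $\|x\|\le\gamma$ has $Y(x,w)\in U\setminus\{y(p)\}$ and hence a strictly larger objective value. Thus, for $p$ near $0$,
\[
M_\gamma(p)=\{x(p)\}\quad\text{and}\quad m_\gamma(p)=g(y(p),p).
\]
Both are Lipschitz continuous, which proves (i).
\end{proof}

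The proof requires no independence of the vectors $a_i$ and $d_t$, no strict complementarity, and no rank condition on $\nabla_w\Phi$. The characterization for constrained minimax problems in \cite[Theorem~5.1]{ms} is the special case in which $\theta$ is the maximum of some coordinates plus the indicator function of a convex polyhedron in the others.

\section{Nondegeneracy and Second-Order Qualification}

The hypothesis ND is also expressed in \cite[Theorems~3.1 and~3.2]{ms} through the second-order subdifferential of $\theta$. We show that this reformulation follows quickly from Lemma~\ref{outer}(i).

A vector $\nu$ is a {\em regular normal} to a set $\Omega$ at $\omega\in\Omega$ if $\la\nu,\omega'-\omega\ra\le o(\|\omega'-\omega\|)$ for $\omega'\in\Omega$. A {\em limiting normal} at $\omega$ is a limit of regular normals at points of $\Omega$ tending to $\omega$. For $\lambda\in\partial\theta(\oz)$, the set $\partial^2\theta(\oz,\lambda)(0)$ consists of all $q$ such that $(q,0)$ is a limiting normal to $\gph\partial\theta$ at $(\oz,\lambda)$. The SOQC requires that $\partial^2\theta(\oz,\lambda)(0)\cap\ker A^*=\{0\}$ for every multiplier $\lambda$.

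\begin{proposition}{\bf(equivalence of ND and SOQC).}
We have $\partial^2\theta(\oz,\lambda)(0)=S(\oz)$ for every $\lambda\in\partial\theta(\oz)$. Consequently, SOQC is equivalent to ND.
\end{proposition}

\begin{proof}
By Lemma~\ref{outer}(i), $\partial\theta(z+z')=\partial\theta(z)$ for all $z$ near $0$ and all small $z'\in Z$. So the first component of any regular normal to $\gph\partial\theta$ near $(0,\lambda)$ lies in $Z^\perp=S(\oz)$. Passing to the limit gives the inclusion ``$\subset$''.

Conversely, take $\lambda^0$ in the relative interior $\ri\partial\theta(0)$, and let $(z,\lambda')\in\gph\partial\theta$ be close to $(0,\lambda^0)$. Since $K(z)\subset K$ and $I(z)\subset I$, formula \eqref{sub} gives $\lambda'\in\partial\theta(0)$, and hence $\lambda'\in\ri\partial\theta(0)$. Monotonicity of $\partial\theta$ gives $\la\lambda'-\lambda'',z\ra\ge0$ for all $\lambda''\in\partial\theta(0)$, which forces $z\in Z$. Thus every vector in $S(\oz)\times\{0\}$ is a regular normal at $(0,\lambda^0)$. Letting $\lambda^0\to\lambda$ proves ``$\supset$''.

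The SOQC now reads $S(\oz)\cap\ker A^*=\{0\}$, which is equivalent to \eqref{nd}.
\end{proof}

\section{Conclusions}

Near a nondegenerate stationary point, a parametric CPWL composite problem is a family of smooth problems over the fixed critical cone. The composite SSOSC is positive definiteness of the Hessian on the span of that cone. From this viewpoint the theorem of Mordukhovich and Sarabi reduces to the stability of strongly convex minimization and one growth estimate. Polyhedrality enters only through Lemma~\ref{outer} and the linear bound in Lemma~\ref{red}(ii). That bound can fail for second-order and semidefinite cones, so the argument does not replace the general theories cited in the introduction for such problems.

\end{document}
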